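# OPTICS with Bounded Precision in Low Intrinsic Dimension: Tight Bounds on Distance Evaluations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gan and Tao compute a $\rho$-approximate OPTICS diagram of $n$ points in $\mathbb R^d$ in $O(n\log n+n\rho^{-d/2})$ expected time, when $d$ and *minPts* are constants. This paper shows that the same expression, with $d$ replaced by the *intrinsic* dimension, gives the number of distance evaluations that the problem needs.

Consider any metric of fixed intrinsic dimension $t$ that obeys Ptolemy's inequality, such as the Euclidean distance on any number of coordinates. We recover all its distances within a factor $1\pm\rho$ from $O(n\log n+n\rho^{-t/2})$ expected evaluations. A $(1+\rho)$-spanner of such a metric can need $\Omega(n\rho^{-t})$ edges. The same evaluations yield a $\rho$-approximate OPTICS diagram for any *minPts* between 1 and $n$, in $O(n\log n+n\rho^{-t/2}\log^2(2/\rho))$ expected time. The exponent becomes $t/\min\{p,2\}$ in $\ell_p$ for $1\le p<\infty$, and $t$ in general metrics.

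For integer $t$ and constant *minPts*, these evaluation counts are optimal up to constant factors whenever they are below $n^2$. Under the Orthogonal Vectors hypothesis, the exponents cannot be lowered even by algorithms that read the coordinates.

**Keywords:** OPTICS; Density-Based Clustering; Intrinsic Dimension; Lower Bounds

## 1 INTRODUCTION

DBSCAN [10] clusters a set $P$ of $n$ points using a radius $\epsilon$ and a threshold *minPts*:

- A point is *core* if at least *minPts* points, itself included, lie within distance $\epsilon$ of it.
- Core points within distance $\epsilon$ of each other belong to one cluster.

A good radius is seldom known in advance. OPTICS [2] therefore draws one bar per point, in an order that makes the clusters at every radius appear as valleys. Gan and Tao [12] defined what it means to preserve these valleys within a factor $1+\rho$. They computed such a diagram in $O(n\log n+n\rho^{-d/2})$ expected time, for points in $\mathbb R^d$ with $d$ and *minPts* constant.

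This bound charges for every coordinate. Their experiments go up to $d=16$ with $\rho=0.001$, where $\rho^{-d/2}=10^{24}$, and they report that no such growth appeared. It is natural to seek a bound in terms of the intrinsic dimension $t$, which measures how quickly the dataset itself spreads out. The standard tools for this [14] use only the triangle inequality and give a factor $\rho^{-t}$. They lose the halving of the exponent, which [12] obtains from Euclidean geometry.

A small example suggests that the halving needs no coordinates. Take $a=(0,0)$, $a'=(0,1)$, $b=(10,0)$ and $b'=(10,1)$, and suppose that we know every distance except $dist(a',b')$. The triangle inequality locates it only to about 10%. However,
$$dist(a',b)+dist(a,b')-dist(a,b)\approx 10.1$$
is within 1% of the true value. The error has been squared.

This raises two questions. Can the squaring be exploited across a whole dataset, at a cost governed by $t$ alone? If so, is $t/2$ the best possible exponent? We answer yes to both.

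### 1.1 Our Results

We attach to a metric an *order of smoothness* $q\in[1,2]$, defined by an inequality on four points. Three results follow for inputs of fixed intrinsic dimension $t$.

1. **Recovery (Theorem 4.3).** An expected $O(n\log n+n\rho^{-t/q})$ distance evaluations determine every distance within a factor $1\pm\rho$.
2. **OPTICS (Theorem 5.2).** The same evaluations yield a $\rho$-approximate OPTICS sequence for any *minPts* in $[1,n]$. The expected time is $O(n\log n+n\rho^{-t/q}\log^2(2/\rho))$, with no dependence on *minPts*.
3. **Optimality (Theorems 6.2 and 6.3).** Let $t$ be an integer and *minPts* a constant. For each class in the table below, an algorithm that sees only distances needs $\Omega(\min\{n^2,\ n\log n+n\rho^{-t/q}\})$ of them. Under the Orthogonal Vectors hypothesis, reading coordinates does not lower the exponent $t/q$ of the running time.

| Distance (any number of coordinates) | Order $q$ | Exponent of $1/\rho$ |
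|---|---|---|
| Euclidean, or any Ptolemaic metric | 2 | $t/2$ |
| $\ell_p$, $2\le p<\infty$ | 2 | $t/2$ |
| $\ell_p$, $1\le p\le 2$ | $p$ | $t/p$ |
| Arbitrary metric | 1 | $t$ |

The upper bounds rest on two ideas.

- **Idea 1: Trading resolution between two sets.** For two distant sets, the error in the example depends on the *product* of the resolutions at which the sets are sampled. Hence we never need both at a fine resolution simultaneously. A telescoping sum of coarse-against-fine distances suffices.
- **Idea 2: Separable estimates.** On each small block, this sum is a term depending on one point plus a term depending on the other. Counting neighbors and finding light edges then reduce to sorting, whatever the value of *minPts*.

As a side product, we obtain sparse graphs with auxiliary vertices that approximate the whole metric (Corollary 4.4).

The results are asymptotic, and we report no experiments. They target data whose intrinsic dimension is well below the number of coordinates. For data that fill $\mathbb R^d$, they do not lower the exponent of [12].

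### 1.2 Paper Organization

Section 2 reviews definitions and earlier work. Section 3 introduces smoothness, Section 4 recovers the metric, and Section 5 computes the diagram. Section 6 gives the lower bounds, and Section 7 concludes. Deferred proofs appear in the appendix.

## 2 RELATED WORK

Throughout, $P$ is a set of $n\ge2$ distinct points in a metric space, $k=minPts\in[1,n]$, and $0<\rho<1$. We use the real RAM with the unit-cost operations of [14]. Except in Theorem 6.3, a distance evaluation counts as one step.

### 2.1 OPTICS and Its $\rho$-Approximation

The *core distance* $c(a)$ is the distance from $a$ to its $k$-th nearest point of $P$, where $a$ itself is the first. Put
$$w(a,b)=\max\{c(a),\,c(b),\,dist(a,b)\}.$$
Two distinct points are *$H$-connected* if they are joined by a path on which every step has $w\le H$. Equivalently, they are core points of one DBSCAN cluster at radius $H$.

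Consider an ordering of $P$ in which each point has a height, and the first height is $\infty$. Cut the ordering just before every point of height greater than $H$. The pieces with at least two points are its *$H$-valleys*. The *backbone* of an $H$-valley consists of its points with $c\le H$.

In the exact OPTICS sequence, two points share the backbone of an $H$-valley precisely when they are $H$-connected [12, Appendix A]. Definition 4.1 of [12] can therefore be stated as follows.

**Definition 2.1.** An ordering with heights is a *$\rho$-approximate OPTICS sequence* if, for every $H>0$:

1. any two $H$-connected points share the backbone of an $H$-valley;
2. any two points that share the backbone of an $H$-valley are $(1+\rho)H$-connected.

We have set the cutoff $\epsilon_{max}$ of [12] to $\infty$. A sequence valid for this choice is valid for every finite cutoff. With $k=1$, the problem is approximate single-linkage clustering.

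**Computation.** The exponent $d/2$ in [12] comes from an observation of Callahan and Kosaraju [5]: between well-separated Euclidean sets, suitably chosen extreme points are a closest pair up to a second-order error. De Berg, Gunawan and Roeloffzen [9] compute an approximate HDBSCAN hierarchy in $O(n\rho^{-(d-1)/2}\log n)$ time. For the related problems of bichromatic closest pair and bottleneck spanning tree, Arya, da Fonseca and Mount [3] reach an exponent of about $d/4$, and Chan [6] obtains similar bounds. All these exponents grow with the number of coordinates. Ours is below $d/4$ when $t<d/2$.

### 2.2 Intrinsic Dimension

**Definition 2.2.** $P$ has *dimension $t>0$*, with constant $\Gamma$, if for all $0<r\le R$, a ball of radius $R$ contains at most $\Gamma(R/r)^t$ points of $P$ that are pairwise at least $r$ apart.

This is the usual Assouad form of the doubling condition. A metric of doubling dimension $t$ satisfies it with $\Gamma=4^t$, and subsets of $\mathbb R^d$ satisfy it with $t=d$. We treat $t$ and $\Gamma$ as constants.

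Har-Peled and Mendel [14] construct pair decompositions and spanners in such metrics. These reach precision $\rho$ through a separation of order $1/\rho$, which costs a factor $\rho^{-t}$. Mo, Song and Ding [18] study DBSCAN at a given radius under a doubling assumption. Höckendorff et al. [16] give tight bounds for approximating the *total weight* of a minimum spanning tree in doubling metrics. A guarantee on total weight does not control individual bars of a diagram.

Hetland [15] uses Ptolemy's inequality to prune similarity searches. We know of no earlier result showing that it lowers the worst-case exponent of $1/\rho$.

### 2.3 Net-Trees and Well-Separated Pairs

We identify a tree node with the set of leaves below it, and write $A^+$ for the parent of $A$.

**Lemma 2.3 (net-tree [14]).** *If $P$ has dimension $t$, one can build in $O(n\log n)$ expected time a rooted tree with leaf set $P$ whose internal nodes have between 2 and $O(1)$ children. Each node $A$ has a representative $rep(A)\in A$ and a size $r(A)\ge\operatorname{diam}(A)$, with $r=0$ at the leaves. For every non-root node $A$:*

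- *$r(A)\le r(A^+)/2$;*
- *every point outside $A$ is at distance at least $c_0\,r(A^+)$ from $rep(A)$, where $c_0>0$ is an absolute constant.*

We need a pair decomposition only at constant separation. Its construction is standard [14], and Appendix A verifies the form that we use. The *scale* of a pair $(A,B)$ of nodes is $\lambda=dist(rep(A),rep(B))$.

**Lemma 2.4.** *In $O(n)$ further time, one can build a set $\mathcal W$ of $O(n)$ ordered pairs of disjoint nodes, closed under swapping the two sides, such that:*

1. *For any distinct $a,b\in P$, exactly one pair $(A,B)$ has $a\in A$ and $b\in B$.*
2. *Every pair has $r(A),r(B)\le\lambda/10$. Hence $0.8\lambda\le dist(a,b)\le1.2\lambda$ for all $a\in A$, $b\in B$.*
3. *For any point $a$ and any $h>0$, only $O(1)$ pairs with scale in $[h,2h]$ contain $a$.*

## 3 FORMALIZATION OF SMOOTHNESS

For four points, define the *mixed difference*
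$$\Delta(a,a';b,b')=dist(a,b)-dist(a',b)-dist(a,b')+dist(a',b').$$

**Definition 3.1.** A metric is *smooth of order $q\in[1,2]$*, with constant $\kappa\ge1$, if
$$|\Delta(a,a';b,b')|\le\kappa\cdot\frac{\big(dist(a,a')\cdot dist(b,b')\big)^{q/2}}{dist(a,b)^{q-1}} \tag{1}$$
whenever $a\ne b$ and both $dist(a,a')$ and $dist(b,b')$ are at most $dist(a,b)/4$.

We treat $q$ and $\kappa$ as known constants.

A metric is *Ptolemaic* if any four points satisfy
$$dist(a,b)\,dist(a',b')\le dist(a',b)\,dist(a,b')+dist(a,a')\,dist(b,b').$$
Examples are Hilbert spaces, and hence distances induced by positive definite kernels. All CAT(0) spaces, including trees and hyperbolic spaces, are also Ptolemaic [11].

**Lemma 3.2.**

1. *Every metric is smooth of order 1, with $\kappa=2$.*
2. *Every Ptolemaic metric is smooth of order 2, with $\kappa=2$.*
3. *For $1\le p<\infty$, the $\ell_p$ distance is smooth of order $\min\{p,2\}$, with $\kappa$ depending only on $p$.*

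The proof is in Appendix B. None of these constants depends on the number of coordinates.

## 4 RECOVERING THE METRIC

In this section and the next, $P$ has dimension $t$ and is smooth of order $q$.

### 4.1 Cells

For a node $A$ and $s>0$, let $A[s]$ be the set of maximal nodes of size at most $s$ in the subtree rooted at $A$. These *cells* partition $A$, and the partition refines as $s$ decreases. If $r(A)>s$, their representatives are pairwise at least $c_0s$ apart. Thus
$$|A[s]|=O\big(1+(r(A)/s)^t\big). \tag{2}$$

The next lemma (proof in Appendix C) says that, summed over all pairs, refining only one side is cheap. The finer resolution enters the bound only through a logarithm.

**Lemma 4.1.** *For $0<\alpha\le\beta\le1$,*
$$\sum_{(A,B)\in\mathcal W}|A[\beta\lambda]|\cdot|B[\alpha\lambda]|=O\big(n\,\beta^{-t}\,(1+\log(\beta/\alpha))\big),$$
*where $\lambda$ is the scale of $(A,B)$. The same holds with the roles of $A$ and $B$ exchanged.*

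### 4.2 The Estimate

Put $\gamma=\rho/10$. Let $L$ be the least positive integer such that $\sigma=4^{-L}$ satisfies
$$40\,\kappa\,\sigma^q\le\gamma. \tag{3}$$
Then $\sigma=\Theta(\rho^{1/q})$ and $L=O(\log(2/\rho))$.

**Structure.** For each pair $(A,B)\in\mathcal W$, of scale $\lambda$, define the resolutions
$$s_i=2^{i}\sigma\lambda,\qquad s_{-i}=4^{-i}\sigma\lambda\qquad(0\le i\le L).$$
Evaluate and store $dist(rep(U),rep(V))$ for all $(U,V)$ in the following tables:

- $A[s_i]\times B[s_{-i}]$, for $-L\le i\le L$;
- $A[s_{i+1}]\times B[s_{-i}]$, for $-L\le i<L$.

Each cell also keeps a pointer to the cell containing it at the next coarser resolution.

A table of the second kind is no larger than the table of the first kind with the same $i$. By Lemma 4.1, the total size over all pairs is
$$\sum_{i=-L}^{L}O\big(n\,\sigma^{-t}\,2^{-|i|t}\,(1+|i|)\big)=O(n\sigma^{-t})=O(n\rho^{-t/q}). \tag{4}$$
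The cells and tables are generated top-down in time proportional to this size.

**Estimate.** Given $a\in A$ and $b\in B$, let $a_i$ be the representative of the cell of $A[s_i]$ that contains $a$. Define $b_i$ likewise. Set
$$e(a,b)=dist(a_L,b_{-L})+\sum_{i=-L}^{L-1}\big(dist(a_i,b_{-i})-dist(a_{i+1},b_{-i})\big). \tag{5}$$
Every term is in a stored table. The estimate need not be symmetric in $a$ and $b$.

Formula (5) adapts the combination technique for sparse grids [13] to the net-tree. The unequal rates 2 and 4 make both the cost and the error geometric series. Level-dependent thresholds serve a similar purpose in wavelet matrix compression [8].

**Lemma 4.2.** *For all distinct $a,b\in P$, we have $|e(a,b)-dist(a,b)|\le\gamma\cdot dist(a,b)$.*

*Proof.* Compare (5) with the identity
$$dist(a_{-L},b)=dist(a_L,b)+\sum_{i=-L}^{L-1}\big(dist(a_i,b)-dist(a_{i+1},b)\big).$$
Since $s_{-L}=\sigma^2\lambda$, the left side is within $\sigma^2\lambda$ of $dist(a,b)$. Likewise, $dist(a_L,b)$ is within $\sigma^2\lambda$ of $dist(a_L,b_{-L})$.

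The $i$-th summands of the two formulas differ by $\Delta(a_i,a_{i+1};b,b_{-i})$. By Lemma 2.4(2), inequality (1) applies to these four points. The points $a_i,a_{i+1}$ lie in one cell of $A[s_{i+1}]$, and $b,b_{-i}$ lie in one cell of $B[s_{-i}]$. Moreover,
$$s_{i+1}s_{-i}\le4s_is_{-i}=4\sigma^22^{-|i|}\lambda^2.$$
As $dist(a_i,b)\ge0.8\lambda$ and $1\le q\le2$, the summands differ by at most $5\kappa\sigma^q2^{-|i|/2}\lambda$.

We have $\sum_i2^{-|i|/2}<6$, so the total error is at most
$$(30\kappa+2)\sigma^q\lambda\le40\kappa\sigma^q\,dist(a,b).$$
Now apply (3). □

Together with (4) and Lemmas 2.3 and 2.4, this proves the first main result.

**Theorem 4.3.** *Let $P$ have dimension $t$ and be smooth of order $q$. With $O(n\log n+n\rho^{-t/q})$ expected time and distance evaluations, one can build a structure of size $O(n\rho^{-t/q})$ that determines every distance in $P$ within a factor $1\pm\rho$.*

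Le and Solomon [17] showed that Steiner points roughly halve the exponent in the size of spanners in $\mathbb R^d$. The cells above give a counterpart for intrinsic dimension, in which the added vertices are abstract (proof in Appendix C).

**Corollary 4.4.** *Under the same assumptions, there is a weighted graph on a superset of $P$, with $O(n\rho^{-t/q}\log(2/\rho))$ edges, in which the distance between any $a,b\in P$ lies between $dist(a,b)$ and $(1+\rho)\,dist(a,b)$.*

## 5 $\rho$-APPROXIMATE OPTICS

Fix a pair $(A,B)$. Call the cells at resolution $s_0$ *coarse* and those at resolution $s_{-L}$ *fine*. A *block* is a pair $(U,V)$ of coarse cells with $U\subseteq A$ and $V\subseteq B$.

Let $a\in X\subseteq U$ and $b\in Y\subseteq V$, where $X$ and $Y$ are fine. The summands of (5) with $i<0$ depend only on $X$ and $V$. Denote their sum by $f(X,V)$. The remaining terms depend only on $U$ and $Y$. Denote their sum by $g(U,Y)$. Then
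$$e(a,b)=f(X,V)+g(U,Y). \tag{6}$$

**Algorithm.** After building the structure of Section 4, we perform four steps. None of them evaluates a distance.

*Step 1: Block Lists.* Compute all values of $f$ and $g$. For each block $(U,V)$, sort the fine cells $Y\subseteq V$ by $g(U,Y)$, and store the prefix sums of their cardinalities.

*Step 2: Core Distances.* For each point $a$, we compute a value $\tilde c(a)$ with
$$\tilde c(a)\le c(a)\le(1+\rho)\,\tilde c(a). \tag{7}$$
If $k=1$, put $\tilde c(a)=0$. Otherwise, let $c_e(a)$ be the $(k-1)$-th smallest of the values $e(a,b)$ with $b\ne a$. By Lemma 4.2, $c_e(a)$ is within a factor $1\pm\gamma$ of $c(a)$.

Traverse the net-tree depth-first. Maintain a balanced search tree of the pairs $(A,B)$ whose first side $A$ is on the current root path. A pair has key $\lambda$ and weight $|B|$, and the search tree stores subtree weights.

At the leaf $a$, the second sides of the stored pairs partition $P\setminus\{a\}$. Find the least key $\lambda^*$ such that the pairs with keys at most $\lambda^*$ weigh at least $k-1$. Estimates in a pair of scale $\lambda$ lie in $[0.72\lambda,1.32\lambda]$, so $c_e(a)\in[0.72\lambda^*,1.32\lambda^*]$.

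For any $h\in[0.7\lambda^*,1.4\lambda^*]$, we can count the points $b$ with $e(a,b)\le h$ as follows.

- A pair with $\lambda<\lambda^*/2$ contributes all of $B$. The search tree supplies the total weight of these pairs.
- A pair with $\lambda>2\lambda^*$ contributes nothing.
- Only $O(1)$ pairs remain, by Lemma 2.4(3). In each, let $X\subseteq U$ be the fine and coarse cells containing $a$. For every coarse $V\subseteq B$, search the list of $(U,V)$ for $h-f(X,V)$ and add the corresponding prefix sum.

Bisection finds $h$ with $c_e(a)\le h\le(1+\gamma)c_e(a)$. Put $\tilde c(a)=h/(1+\gamma)^2$. Then (7) holds, because $(1+\gamma)^2/(1-\gamma)\le1+\rho$.

*Step 3: Graph Creation.* Define
$$\tilde w(a,b)=\max\Big\{\tilde c(a),\ \tilde c(b),\ \frac{e(a,b)}{1+\gamma}\Big\}.$$
For each $(A,B)\in\mathcal W$, find $(a,b)\in A\times B$ minimizing $\tilde w$. Add it, with that weight, to an undirected graph $G$ on $P$.

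To find the minimizers, first record at every tree node a point with the least $\tilde c$. By (6), this is the only point of a fine cell that we need to consider.

In a block $(U,V)$, scan the fine cells of $U$ and $V$ together, in increasing order of their least $\tilde c$. After each cell, form a candidate from the scanned $X\subseteq U$ with the least $f(X,V)$ and the scanned $Y\subseteq V$ with the least $g(U,Y)$, if both exist. Just after the later cell of an optimal choice is scanned, the candidate is at least as good as that choice. Keep the best candidate over all blocks of the pair.

*Step 4: Prim.* As in [12], run Prim's algorithm on $G$ and list the points in the order visited. The first has height $\infty$. The height of any other point is the weight of the edge that added it.

**Running Time.** By Lemma 4.1, there are $O(n\sigma^{-t}L)$ values of $f$ and $g$, and each takes $O(L)$ time to compute. The lists in Steps 1 and 3 also have total length $O(n\sigma^{-t}L)$. By (2), each list has length $O(\sigma^{-2t})$, so sorting costs $O(L)$ per item.

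In Step 2, a point spends $O(\log n)$ time on the search tree and on locating its cells. (Cells are intervals in the leaf order, so binary search locates them.) It then performs $O(L)$ counts, each taking $O(\sigma^{-t}L)$ time. Updating the search tree and running Step 4 take $O(n\log n)$ time, since $|\mathcal W|=O(n)$.

The total is $O(n\log n+n\sigma^{-t}L^2)$. Appendix D proves:

**Lemma 5.1.** *The output is a $\rho$-approximate OPTICS sequence.*

The backbones in this statement are those of the *exact* core distances, although the algorithm never computes them. We have obtained the second main result.

**Theorem 5.2.** *Let $P$ have dimension $t$ and be smooth of order $q$. For any $minPts\in[1,n]$, a $\rho$-approximate OPTICS sequence can be computed with $O(n\log n+n\rho^{-t/q})$ expected distance evaluations, in $O(n\log n+n\rho^{-t/q}\log^2(2/\rho))$ expected time. The output is always correct, and one set of evaluations serves all values of minPts.*

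## 6 LOWER BOUNDS

Fix an integer $t\ge1$, a real $p\in[1,\infty)$ and a constant $k$. Put $q=\min\{p,2\}$. Norms in this section are $\ell_p$ norms.

### 6.1 A Gadget

We start from Lenz's classical configuration of two spheres in complementary subspaces, between which all distances are equal. We then attach a small vector to each point. These vectors can encode a high-dimensional problem without raising the intrinsic dimension.

Let $M\ge2$ be an integer and $m=M^t$. Let $z_1,\dots,z_m$ be the points of the grid $\frac1{20tM}\{1,\dots,M\}^t$. Lift them to the unit sphere by
$$u_i=\big(z_i,\ (1-\|z_i\|^p)^{1/p}\big).$$
A *payload* consists of vectors $x_1,\dots,x_m$ and $y_1,\dots,y_m$ of norm at most 2, where each of the two lists has diameter at most $1/M$. Its *gadget* has two sides, formed by the points
$$a_i=(u_i,0,x_i)\qquad\text{and}\qquad b_j=(0,u_j,y_j).$$
The *cross distances* satisfy
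$$dist(a_i,b_j)^p=2+\|x_i-y_j\|^p. \tag{8}$$

A *row* consists of gadgets and isolated points. One extra coordinate gives each gadget and each isolated point its own multiple of 10. Isolated points are zero in all other coordinates.

**Lemma 6.1.** *Every row has dimension $t$, with $\Gamma$ depending only on $t$. Suppose that $m\ge k$ and $1\le H\le5$. In any $\rho$-approximate OPTICS sequence of the row, the points $a_1,b_1$ of a gadget*

- *share an $H$-valley if some cross distance of that gadget is at most $H$;*
- *do not share one if all its cross distances exceed $(1+\rho)H$.*

The proof is in Appendix E.

The gadget also shows why Theorem 4.3 cannot be obtained from a spanner. Take $p=2$ and a zero payload. Every cross distance is $\sqrt2$, and every indirect route from $a_i$ to $b_j$ is longer by at least $1/(20tM)$. For a suitable $M=\Theta(1/\rho)$, a $(1+\rho)$-spanner must contain all cross edges. A row of such gadgets therefore needs $\Omega(n\rho^{-t})$ edges.

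### 6.2 Distance Evaluations

**Theorem 6.2.** *Fix $t,p,k$ as above and a sufficiently large constant $\Gamma$. Consider a randomized algorithm that accesses its input only through distance evaluations. Suppose that it outputs a $\rho$-approximate OPTICS sequence with probability at least $2/3$ on every $n$-point subset of $\ell_p$ of dimension $t$, with any number of coordinates. Then, for all large $n$ and all $\rho\in(0,1)$, its expected number of evaluations on some such input is*
$$\Omega\big(\min\{n^2,\ n\log n+n\rho^{-t/q}\}\big).$$

*Proof.* Appendix E proves the bound $\Omega(n\log n)$. It remains to prove $\Omega(\min\{n^2,n\rho^{-t/q}\})$ when $\rho$ is below a small constant. Finite Euclidean sets embed isometrically in every $\ell_p$ (see [4]), so we may assume $p\le2$.

We hide one short distance, as Andoni et al. [1] do for exact spanning trees in general doubling metrics. Put
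$$s=(4\rho)^{1/p},\qquad M=\min\big\{\lfloor1/(2s)\rfloor,\ \lfloor(n/2)^{1/t}\rfloor\big\}.$$
Form a row of $\lfloor n/(2m)\rfloor$ gadgets, and fill it up to $n$ points with isolated points.

In the *base input*, each payload vector is $s$ times a coordinate unit vector, and no coordinate is used twice in the row. With $H=2^{1/p}$, every cross distance equals $H(1+4\rho)^{1/p}>(1+\rho)H$.

For any gadget and any $i,j$, obtain a *modified input* by replacing $y_j$ with $x_i$. This lowers $dist(a_i,b_j)$ to $H$ and changes no other distance. By Lemma 6.1, no output is valid for both the base input and the modified one.

With the same random bits, the algorithm behaves identically on the two inputs until it evaluates $dist(a_i,b_j)$. It must therefore evaluate this distance with probability at least $1/3$ on the base input. Summing over the gadgets and over $i,j$ gives $\Omega(nm)$ expected evaluations, where $m=\Theta(\min\{n,\rho^{-t/p}\})$. □

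The cases $p=2$ and $p=1$ also establish optimality for Ptolemaic metrics and for arbitrary metrics, respectively.

### 6.3 Algorithms That Read Coordinates

The *Orthogonal Vectors* (OV) problem asks whether two lists of $N$ vectors in $\{0,1\}^D$ contain an orthogonal pair, one vector from each list. The *OV hypothesis* says that for every $\xi>0$ there is a $C$ such that no bounded-error algorithm solves the case $D=C\log N$ in $O(N^{2-\xi})$ time. It follows from the randomized Strong Exponential Time Hypothesis [20].

Using an OV instance as the payload gives the following result (proof in Appendix F).

**Theorem 6.3.** *Fix $t,p,k$ as above, a sufficiently large constant $\Gamma$, and any $\eta>0$. Under the OV hypothesis, no bounded-error algorithm computes a $\rho$-approximate OPTICS sequence in time*
$$\mathrm{poly}(d)\cdot n^{1+o(1)}\cdot\rho^{-(t/q-\eta)}$$
*for all $\rho$ and all sets of dimension $t$ in $\ell_p^d$, given by coordinates of $O(\log n)$ bits. For $p=2$, this remains true when $\mathrm{poly}(d)$ is replaced by $2^{\mathrm{poly}(d)}$.*

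## 7 CONCLUSIONS

The square root in the bound of Gan and Tao has a counterpart that needs neither coordinates nor a constant *minPts*. An inequality on four points suffices, and it allows the entire metric to be recovered. For Euclidean data of fixed integer intrinsic dimension $t$ and constant *minPts*, approximate OPTICS takes $\Theta(\min\{n^2,\ n\log n+n\rho^{-t/2}\})$ distance evaluations.

We leave open whether the factor $\log^2(2/\rho)$ can be removed from the running time for every *minPts*. We also leave open the right exponent for data on a manifold of bounded curvature, where payloads as large as ours do not fit.

## APPENDIX

## A PROOF OF LEMMA 2.4

We first record a packing fact.

> For any constant $C$, point $x$ and $s>0$, only $O(1)$ non-root nodes $A$ satisfy $r(A)\le Cs$, $r(A^+)\ge s$ and $dist(x,rep(A))\le Cs$.

The inclusion-minimal such nodes are disjoint. Their representatives are therefore $c_0s$ apart, so there are $O(1)$ of them. Each has $O(1)$ ancestors of size at most $Cs$, because its parent has size at least $s$ and sizes at least double going up. This proves the fact.

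Run the following recursion on every two siblings. If $r(A)$ and $r(B)$ are both at most a tenth of the scale of $(A,B)$, output the pair in both orders. Otherwise, replace the side of larger size by each of its children in turn and recurse. Properties 1 and 2 are immediate.

Every call satisfies
$$\min\{r(A^+),r(B^+)\}\ge\max\{r(A),r(B)\}. \tag{9}$$
This holds for siblings, and splitting the larger side preserves it.

Next, every output pair has $r(A^+),r(B^+)\ge\lambda/11$. For siblings, $\lambda\le r(A^+)$. Otherwise, say that the pair arose from the call $(A^+,B)$. That call was split, so
$$10\,r(A^+)>dist(rep(A^+),rep(B))\ge\lambda-r(A^+).$$
Applying (9) to that call also gives $r(B^+)\ge r(A^+)$.

Property 3 now follows from the packing fact with $x=a$ and $s=h/11$.

To count the pairs, charge each to whichever of $A^+,B^+$ has the smaller size, say $Z=A^+$. Then $r(B)\le r(Z)\le r(B^+)$ by (9), and $rep(B)$ is within $12\,r(Z)$ of $rep(Z)$. So $Z$ is charged for $O(1)$ choices of $B$ and $O(1)$ choices of $A$. There are thus $O(n)$ pairs. Every non-final call makes at least two recursive calls, so the time is also $O(n)$. □

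## B PROOF OF LEMMA 3.2

Write $h=dist(a,b)$, $r=dist(a,a')$, $s=dist(b,b')$ and $\Delta=\Delta(a,a';b,b')$.

*Arbitrary metrics.* The triangle inequality gives $|\Delta|\le2\min\{r,s\}\le2\sqrt{rs}$.

*Ptolemaic metrics.* Write $dist(a',b)=h+x$ and $dist(a,b')=h+y$, where $|x|\le r$ and $|y|\le s$. Two applications of Ptolemy's inequality give
$$|h\cdot dist(a',b')-(h+x)(h+y)|\le rs.$$
The left side equals $|h\Delta-xy|$. Hence $|\Delta|\le2rs/h$.

*$\ell_p$ with $p\ge2$.* The norm is twice continuously differentiable at every $z\ne0$. Its Hessian $\mathcal H_z$ is positive semidefinite, and by Hölder's inequality,
$$\mathcal H_z[v,v]\le(p-1)\|z\|^{1-p}\sum_i|z_i|^{p-2}v_i^2\le(p-1)\frac{\|v\|^2}{\|z\|}.$$
Thus $|\mathcal H_z[u,v]|\le(p-1)\|u\|\|v\|/\|z\|$. With $u=a'-a$ and $v=b-b'$,
$$\Delta=\int_0^1\!\!\int_0^1\mathcal H_{a-b+\alpha u+\beta v}[u,v]\,d\alpha\,d\beta.$$
Since $r,s\le h/4$, the point $a-b+\alpha u+\beta v$ has norm at least $h/2$. So $|\Delta|\le2(p-1)rs/h$.

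*$\ell_p$ with $1\le p\le2$.* Rescale so that $h=1$. By Schoenberg's theorem [19], there is a map $\phi$ into Hilbert space with $\|\phi(a)-\phi(b)\|_2^2=dist(a,b)^p$ for all $a,b$. Write
$$dist(a',b)^p=1+x,\qquad dist(a,b')^p=1+y,\qquad dist(a',b')^p=1+x+y+z.$$
Then $|x|=O(r)$, $|y|=O(s)$, and
$$|z|=2\,|\langle\phi(a)-\phi(a'),\ \phi(b)-\phi(b')\rangle|\le2(rs)^{p/2}.$$
From $r,s\le1/4$ we get $x,y\ge-7/16$ and $1+x+y+z\ge1/4$. The function $\psi(v)=v^{1/p}$ has bounded first and second derivatives on $[1/8,\infty)$. Therefore
$$|\Delta|=|\psi(1)-\psi(1+x)-\psi(1+y)+\psi(1+x+y+z)|=O(|xy|+|z|)=O\big((rs)^{p/2}\big).\qquad\square$$

## C PROOFS OF LEMMA 4.1 AND COROLLARY 4.4

**Lemma 4.1.** Let $I(A,s)$ be the set of nodes of size greater than $s$ in the subtree of $A$. These are the nodes that are split to produce $A[s]$. Each split raises the number of cells by at least 1 and at most $O(1)$. Hence
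$$|I(A,s)|<|A[s]|\le1+O(|I(A,s)|).$$

*Case $\alpha=\beta$.* The contribution of a pair is
$$O\big((1+|I(A,\beta\lambda)|)(1+|I(B,\beta\lambda)|)\big).$$
Expand this product. The constant terms sum to $O(n)$. Charge a term involving one node to that node, and a term involving two nodes to the one of smaller size.

Within one pair, a node $Z$ is charged $O((\lambda/r(Z))^t)$. Indeed, applying (2) at resolution $r(Z)/2$ bounds the number of nodes of size at least $r(Z)$ on the other side. Furthermore, $Z$ is charged only by pairs that contain $rep(Z)$ and satisfy $10\,r(Z)\le\lambda<r(Z)/\beta$.

By Lemma 2.4(3), there are $O(1)$ such pairs for each doubling of $\lambda$. The charges to $Z$ thus form a geometric series with sum $O(\beta^{-t})$. There are fewer than $n$ internal nodes, so the total is $O(n\beta^{-t})$.

*General case.* The difference $|B[\alpha\lambda]|-|B[\beta\lambda]|$ is at most a constant times the number of nodes $Z\subseteq B$ with $\alpha\lambda<r(Z)\le\beta\lambda$. By Lemma 2.4(3), a node is counted in this way by $O(1+\log(\beta/\alpha))$ pairs. So the differences sum to $O(n(1+\log(\beta/\alpha)))$. Multiply by $|A[\beta\lambda]|=O(\beta^{-t})$ and add the bound from the first case.

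The symmetric statement follows because $\mathcal W$ is closed under swapping. □

**Corollary 4.4.** For each non-root node $Z$, join $rep(Z)$ to $rep(Z^+)$ by an edge of their true distance. Then each point of a node $X$ reaches $rep(X)$ by a path of length at most $2r(X)$.

For each pair $(A,B)$ and each $(U,V)\in A[\sigma\lambda]\times B[\sigma\lambda]$, add a hub vertex. Put $u=rep(U)$, $v=rep(V)$ and $E=1.25\kappa\sigma^q\lambda$. Join the hub to

- the representative $x$ of each cell of $U[\sigma^2\lambda]$, with weight $dist(x,v)-\frac12dist(u,v)+\frac12E$;
- the representative $y$ of each cell of $V[\sigma^2\lambda]$, with weight $dist(u,y)-\frac12dist(u,v)+\frac12E$.

By (1), the route from $x$ to $y$ through the hub has length between $dist(x,y)$ and $dist(x,y)+2E$. Each hub edge weighs at least $0.2\lambda$, so the hub gives no shortcut within a side. Hence no distance in $P$ is shortened.

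Any $a\in U$ and $b\in V$ are joined by a path of length at most $dist(a,b)+6\sigma^2\lambda+2E$. By (3), this is at most $(1+\rho)\,dist(a,b)$. Lemma 4.1, with $\beta=\sigma$ and $\alpha=\sigma^2$, bounds the number of edges. □

## D PROOF OF LEMMA 5.1

Call a path in $G$ an *$H$-path* if all its edges weigh at most $H$.

**Fact 1.** *Distinct points joined by an $H$-path are $(1+\rho)H$-connected.*

By (7), Lemma 4.2 and $(1+\gamma)/(1-\gamma)\le1+\rho$, every edge satisfies $w\le(1+\rho)\tilde w$.

**Fact 2.** *If $\tilde c(a)$, $\tilde c(b)$ and $dist(a,b)$ are all at most $H$, then an $H$-path joins $a$ and $b$.*

We induct on $dist(a,b)$, following the pattern of [12]. The case $a=b$ is trivial. Otherwise, let $(A,B)$ be the pair with $a\in A$ and $b\in B$, and let $(a^*,b^*)$ be its edge. Then $\tilde w(a^*,b^*)\le\tilde w(a,b)\le H$. In particular, $\tilde c(a^*),\tilde c(b^*)\le H$.

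By Lemma 2.4(2), both $dist(a,a^*)$ and $dist(b,b^*)$ are less than $dist(a,b)$. Induction gives $H$-paths from $a$ to $a^*$ and from $b^*$ to $b$, which proves the fact. It also follows that $G$ is connected.

**Fact 3.** *Distinct points share an $H$-valley of the output if and only if an $H$-path joins them.*

Prim's algorithm adds a point of height greater than $H$ exactly when no edge of weight at most $H$ leaves the visited set. At such a moment, the visited set is a union of components under $H$-paths. Until the next such moment, the algorithm visits exactly the component of the newly added point.

We can now check Definition 2.1. Suppose that two points are $H$-connected. Since $\tilde c\le c$, Fact 2 applies to each step of the connecting path. By Fact 3, the two points share an $H$-valley. Their core distances are at most $H$, so both are in its backbone. The second condition follows from Facts 3 and 1. □

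## E PROOFS FOR SECTIONS 6.1 AND 6.2

**Lemma 6.1.** We have $\|z_i\|\le1/20$, and $1/(20tM)\le\|z_i-z_j\|\le1/20$ for $i\ne j$. The function $v\mapsto(1-v^p)^{1/p}$ is 1-Lipschitz on $[0,1/20]$. Hence, for $i\ne j$,
$$\|z_i-z_j\|\le dist(a_i,a_j)\le2\|z_i-z_j\|+1/M\le(2+20t)\|z_i-z_j\|.$$
The same holds for the $b_j$. So each side has diameter less than 1, and is a subset of $\mathbb R^t$ up to a distortion that depends only on $t$.

Consider points that are pairwise at least $r$ apart in a ball of radius $R\ge r$.

- Suppose that $r\le12$. The ball meets $O(1+R)$ gadgets and isolated points. Each contributes $O((1+\min\{R,1\}/r)^t)$ points. Since $t\ge1$, the total is $O((R/r)^t)$.
- Suppose that $r>12$. Every point is within distance 3 of the axis of the extra coordinate. The points therefore differ by at least $r/2$ in that coordinate, and there are $O(R/r)$ of them.

This proves the claim about the dimension.

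If $m\ge k$ and $H\ge1$, every gadget point has core distance at most $H$, and each side is $H$-connected. A cross distance of at most $H$ then makes $a_1$ and $b_1$ $H$-connected.

If all cross distances exceed $(1+\rho)H$, then $a_1$ and $b_1$ are not $(1+\rho)H$-connected, because a step out of the gadget has length at least $10>(1+\rho)H$. Both claims now follow from Definition 2.1. □

**The $\Omega(n\log n)$ term of Theorem 6.2.** Let $h=\lfloor\frac12\log_2n\rfloor$. Give each $i\in[1,n]$ an independent, uniformly random string $\pi_i\in\{0,1\}^h$. Use one coordinate unit vector $\mathbf e_\tau$ for each nonempty string $\tau$ of length at most $h$, and one further coordinate unit vector $\mathbf e_*$. Place point $i$ at
$$\sum_{j=1}^h4^{-j}\,\mathbf e_{\pi_i[1..j]}+\frac in\,4^{-h-1}\,\mathbf e_*.$$
Points whose strings first differ at position $j$ are between $4^{-j}$ and $3\cdot4^{-j}$ apart. Points with equal strings lie on a segment of length $H=4^{-h-1}$. The set thus has packing exponent $1/2$ above scale $4^{-h}$ and exponent 1 below it. So it has dimension 1, with an absolute constant.

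With probability $1-o(1)$, every string is held by at least $\max\{k,2\}$ points. In that event, the $H$-valleys of any correct output are exactly the classes of points with equal strings.

Fix the random bits of the algorithm. The distance between points $i$ and $i'$ is determined by $i$, $i'$ and the first position at which their strings differ. Answer each evaluation by scanning the two strings from the left, exposing bits as needed, until a difference is found or the strings end.

A position at which a new bit is exposed ends the scan with probability at least $1/2$, given the past. So an evaluation exposes at most 4 new bits in expectation.

The output is a function of the sequence of exposed bits. Runs that expose at most $hn/2$ bits therefore produce at most $2^{hn/2+1}$ different outputs. A fixed partition into $2^h$ classes is the true one with probability at most $(2^h)!\,2^{-hn}$. Since $2^h\le\sqrt n$, the probability that the algorithm succeeds while exposing at most $hn/2$ bits is $o(1)$.

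Averaging over the random bits of the algorithm, more than $hn/2$ bits are exposed with probability at least $2/3-o(1)$. The expected number of evaluations is thus $\Omega(hn)=\Omega(n\log n)$. □

## F PROOF OF THEOREM 6.3

We may assume $\eta<t/q$. Take an OV instance with $N$ vectors per list and $D=C\log N$. Let $M=\lceil N^{1/t}\rceil$, and repeat vectors until each list has $m=M^t=O(N)$ members.

**The payload.** Replace each bit by three bits:

- in the first list, $0\mapsto(1,1,0)$ and $1\mapsto(1,0,1)$;
- in the second list, $0\mapsto(1,0,0)$ and $1\mapsto(0,1,0)$.

Call the resulting vectors $X_i$ and $Y_j$. The difference of two triples is a permutation of $(1,0,0)$, unless both original bits are 1. In that case it is $(1,-1,1)$.

Put $s=1/(3DM)$. Put $\mu=0$ if $p\le2$, and $\mu=1/(3D)$ otherwise. The vectors
$$x_i=sX_i+\mu\mathbf 1,\qquad y_j=sY_j$$
form a valid payload. With $\varphi(v)=|\mu+sv|^p$, define
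$$H_0=\big(2+D(2\varphi(0)+\varphi(1))\big)^{1/p},\qquad\theta=\varphi(1)+\varphi(-1)-2\varphi(0).$$
By (8), an orthogonal pair has cross distance $H_0$, where $2\le H_0^p\le3.5$. Every other pair has cross distance at least $(H_0^p+\theta)^{1/p}$.

If $p\le2$, then $\theta=2s^p$. If $p>2$, then $s\le\mu/2$, and $\theta=p(p-1)s^2\zeta^{p-2}$ for some $\zeta\in[\mu/2,3\mu/2]$. In both cases, $\theta=M^{-q}N^{-o(1)}$.

**The reduction.** Choose $\rho=\Theta(\theta)$ with $(1+\rho)^3<(1+\theta/4)^{1/p}$, and let $H=(1+\rho)H_0$. An orthogonal pair then has cross distance $H/(1+\rho)$, while every other pair has cross distance greater than $(1+\rho)^2H$.

Round the coordinates to a sufficiently large $O(\log N)$ number of bits. Every distance changes by a relative amount much smaller than $\rho$, so the gap and the proof of Lemma 6.1 remain valid. The instance has an orthogonal pair if and only if $a_1$ and $b_1$ share an $H$-valley.

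Here $n=2m=O(N)$, $d=O(\log N)$ and $\rho^{-t/q}=N^{1+o(1)}$. The assumed algorithm would solve OV in $N^{2-\eta q/t+o(1)}$ time for every $C$, contradicting the hypothesis.

**Fewer coordinates for $p=2$.** Chen's dimension reduction [7] runs in $N^{1+o(1)}$ time. It turns an OV instance with $D=C\log N$ into $N^{o(1)}$ instances of the orthogonality problem over the integers. The original instance is positive exactly when one of these is. Each has $N$ vectors per list, with $D'=2^{O(\log^*N)}$ entries of absolute value at most $W=N^{o(1)}$.

For such an instance, with vectors $X_i$ and $Y_j$, put $T=D'^2W^4$ and $s=1/(2M\sqrt T)$. Use the payload
$$x_i=s\Big(X_i\otimes X_i,\ \sqrt{T-\|X_i\|^4},\ 0\Big),\qquad y_j=s\Big({-Y_j\otimes Y_j},\ 0,\ \sqrt{T-\|Y_j\|^4}\Big).$$
All these vectors have norm $1/(2M)$, and
$$\|x_i-y_j\|^2=2s^2T+2s^2\langle X_i,Y_j\rangle^2.$$
The preceding argument applies with $H_0^2=2+2s^2T$ and $\theta=2s^2=M^{-2}N^{-o(1)}$. Now $d=2^{O(\log^*N)}$, so a factor $2^{\mathrm{poly}(d)}$ is only $N^{o(1)}$. □
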